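\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\pv}{\mathsf p}
\newcommand{\ind}{\mathbf 1}

\title{Short Proofs for Nearest-Neighbor Sampling Based\\ Conditional Independence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Chen, Zhu, Wang and Wen (2023) imitate a draw from the law of $X$ given $Z$ by taking the $X$-value of the training point nearest to $Z$. Under two smoothness assumptions, they prove that the total variation error tends to zero in probability. This note gives two self-contained proofs of that theorem, each a few lines long after a common counting lemma. The first needs no Taylor expansion or curvature bound and yields almost sure convergence. The second is a first-moment bound that needs neither smoothness assumption. Their theorem on type I error consists of two inequalities. We prove one, and show by example that the other fails in the stated generality.
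\end{abstract}

\section{Introduction}

Let $X,Y\in\R$ and $Z\in\R^d$ have a joint density. Conditional independence testing (CIT) concerns the hypothesis
\[
H_0:\ X\perp\!\!\!\perp Y\mid Z.
\]
The conditional randomization test of \citet{candes} requires draws from the conditional density $p(\cdot|Z)$, which is usually unknown. \citet{li} draw instead from $p(\cdot|Z_n')$, where $Z_n'$ is the nearest neighbor of $Z$ among $n$ training points. The theorem announced in their abstract, their Theorem 2, says that under Assumptions 1 and 2 below,
\begin{equation}\label{goal}
D_n:=d_{TV}\{p(\cdot|Z),\,p(\cdot|Z_n')\}=o_p(1).
\end{equation}
This is the statement whose proof we simplify.

Two routes to (\ref{goal}) are known. The first comes from \citet{sen}, who obtain finite-sample bounds, and is followed by \citet{li} and, for $k$ neighbors, by \citet{lik}. One bounds total variation by the Kullback--Leibler (KL) divergence and expands the divergence to second order. One then shows that the linear term vanishes, bounds the remainder by the curvature assumption, and invokes the convergence $Z_n'\to Z$ of \citet{cover}.\footnote{I could not consult the appendices of these three papers. This outline rests on their stated hypotheses and on my recollection of the argument. No proof below depends on it.}

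The second route avoids smoothness. \citet[Lemma 11.7 of the arXiv version]{ac} show that $g(Z_n')-g(Z)\to0$ in probability for every measurable real function $g$. Approximating $z\mapsto p(\cdot|z)$ by simple functions then gives (\ref{goal}). Their proof uses Lusin's theorem and the cone-covering argument of \citet{stone}; see \citet{gpww} for recent work on Stone's condition. Thus what is offered here for (\ref{goal}) is a simpler argument, and the validity of (\ref{goal}) without smoothness is not claimed as new.

This note makes three contributions. First, Theorem \ref{main} removes the expansion, the linear term and the remainder bound from the first route. The query point does not move with $n$, so continuity of the divergence at that one point is enough. This is how \citet{cover} treat class probabilities. Second, Theorem \ref{free} reaches the conclusion of the second route without cones or Lusin's theorem. It bounds the error at the nearest neighbor by the sum of the errors at all nearby training points. Either theorem alone implies Theorem 2 of \citet{li} in full. Third, we examine their Theorem 4 on type I error, which their text introduces as a main result. Its second inequality is Lemma \ref{level} below. We do not prove its first inequality, because Section \ref{examples} shows that it can fail for consistent estimators. Lemma \ref{fast} is a valid substitute.

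\section{1-Nearest-Neighbor Sampling}

This section recalls the sampler and contains both proofs of (\ref{goal}).

\subsection{The 1-NN Sampler}

Fix the dimension $d$ and a joint density $p(x,z)$, and let $f$ be the density of $Z$. Let $(X,Z)$, $(X_1,Z_1)$, $(X_2,Z_2),\ldots$ be i.i.d.\ with density $p(x,z)$. The sampler finds the point $Z_n'$ among $Z_1,\ldots,Z_n$ closest to $Z$ in Euclidean norm, with ties broken by index, and returns the attached $X$-value. Given $Z,Z_1,\ldots,Z_n$, the output has density $p(\cdot|Z_n')$. Put $R_n=\|Z_n'-Z\|$. For densities $u$ and $v$, recall that
\[
d_{TV}(u,v)=\tfrac12\int|u-v|=\int(u-v)_+ .
\]

\subsection{Theoretical Results}

The only fact we need about nearest neighbors is a standard count of empty cells \citep[compare][Lemma 19.2]{ssbd}.

\begin{lem}\label{near}
$R_n=O_p(n^{-1/d})$, and $R_n\to0$ almost surely.
\end{lem}

\begin{proof}
Fix $\delta>0$ and a cube $Q$ with $\Pr(Z\notin Q)\le\delta$. For $n\ge1/\delta$, cut $Q$ into $\lfloor(\delta n)^{1/d}\rfloor^d\le\delta n$ equal cubes, of diameter $r_n=O(n^{-1/d})$. By symmetry, $Z$ is the only one of $Z,Z_1,\ldots,Z_n$ in a given small cube with probability at most $1/(n+1)$. Hence $\Pr(R_n>r_n)\le2\delta$. This is the first claim. The second follows because $R_n$ is nonincreasing.
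\end{proof}

To state the hypotheses of \citet{li}, write
\[
K_z(a)=\int p(x|z)\log\frac{p(x|z)}{p(x|a)}\,dx .
\]

\noindent\textbf{Assumption 1.} There are $\epsilon_1,\beta>0$ such that, whenever $\|a-z\|\le\epsilon_1$, the function $K_z$ is twice differentiable at $a$ and the largest eigenvalue of its Hessian lies in $[0,\beta]$.

\medskip
\noindent\textbf{Assumption 2.} The density $f$ is of class $C^2$, and the norm of its Hessian is bounded by a constant depending only on $d$.

\begin{thm}\label{main}
If $K_z$ is continuous at $z$ for almost every $z$, then $D_n\to0$ almost surely. In particular, Assumption 1 implies (\ref{goal}).
\end{thm}

\begin{proof}
For $t\ge0$ we have $-\log t\ge(1-t)+\frac12(1-t)_+^2$, by the logarithmic series if $t<1$ and by concavity otherwise. Put $t=p(x|a)/p(x|z)$ and integrate against $p(x|z)$. The integral of $1-t$ is nonnegative, and that of $(1-t)_+$ is the total variation distance. Jensen's inequality therefore gives the Pinsker-type bound
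\[
d_{TV}\{p(\cdot|z),p(\cdot|a)\}^2\le2K_z(a).
\]
For almost every outcome, the single function $K_Z$ is continuous at $Z$, and $Z_n'\to Z$ by Lemma \ref{near}. Hence
\[
D_n^2\le2K_Z(Z_n')\longrightarrow2K_Z(Z)=0.\qedhere
\]
\end{proof}

The second proof does not use the first. It applies even when the conditional densities jump or their KL divergences are infinite. Its one analytic input is the continuity of translations in $L^1$:
\begin{equation}\label{shift}
\omega(h):=\iint|p(x,z+h)-p(x,z)|\,dx\,dz\longrightarrow0\qquad\text{as }h\to0 .
\end{equation}
This holds for every integrable $p$, since it is clear for continuous functions of compact support and these are dense in $L^1$ \citep[Proposition 8.5]{folland}.

\begin{thm}\label{free}
For every joint density $p(x,z)$, we have $D_n=o_p(1)$.
\end{thm}

\begin{proof}
Almost surely all the covariates lie in $S=\{0<f<\infty\}$. For $z,a\in S$, let $\rho(z,a)=d_{TV}\{p(\cdot|z),p(\cdot|a)\}$. The triangle inequality gives
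\begin{align*}
2f(a)\rho(z,a)&=\int|f(a)p(x|z)-p(x,a)|\,dx\\
&\le|f(a)-f(z)|+\int|p(x,z)-p(x,a)|\,dx
\le2\int|p(x,z)-p(x,a)|\,dx .
\end{align*}
Fix $C>0$ and put $r=Cn^{-1/d}$. Since $Z_n'$ is one of the $n$ training points,
\begin{align*}
E\,\frac{D_n\ind\{R_n\le r\}}{f(Z)}
&\le n\,E\,\frac{\rho(Z,Z_1)\ind\{\|Z_1-Z\|\le r\}}{f(Z)}\\
&=n\int_S\int_S f(a)\rho(z,a)\ind\{\|a-z\|\le r\}\,da\,dz
\le n\int_{\|h\|\le r}\omega(h)\,dh .
\end{align*}
The ball has volume at most $(2C)^d/n$, so the right side tends to zero by (\ref{shift}). As $f(Z)$ is finite and does not depend on $n$, Markov's inequality gives $D_n\ind\{R_n\le r\}=o_p(1)$. By Lemma \ref{near}, $\limsup_n\Pr(R_n>r)$ is arbitrarily small for large $C$.
\end{proof}

\section{Nearest-Neighbor Sampling Based CIT}

The proof of (\ref{goal}) is now complete. The remaining sections concern the type I error theorem of \citet{li}.

\subsection{The Two Tests}

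Let $(\bm X,\bm Y,\bm Z)$ be an i.i.d.\ test sample of size $N$, independent of the training sample. From now on $X_i$ and $Z_i$ denote test observations. Let $P=\bigotimes_{i\le N}p(\cdot|Z_i)$, and let $\widehat P$ be the same product with each $Z_i$ replaced by its nearest training covariate. Let $\mathcal G$ be generated by $\bm Y$, $\bm Z$ and the training covariates. We adopt the sampling model in which \citet{li} state their theorem: given $\mathcal G$ and $\bm X$, the pseudo-samples $\widetilde{\bm X}^{(1)},\ldots,\widetilde{\bm X}^{(M)}$ are i.i.d.\ from $\widehat P$.

Let $T$ estimate the conditional mutual information $I(X;Y|Z)$, with any internal randomness drawn afresh at each evaluation. Put $T_0=T(\bm X,\bm Y,\bm Z)$ and $T_m=T(\widetilde{\bm X}^{(m)},\bm Y,\bm Z)$. Let $S_m$ be an estimate of unconditional mutual information computed from $(\widetilde{\bm X}^{(m)},\bm Y)$. The two $p$-values are
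\[
\pv=\frac{1+\sum_{m=1}^M\ind\{T_m\ge T_0\}}{M+1},\qquad
\pv^*=\frac{1+\sum_{m=1}^M\ind\{S_m\ge T_0\}}{M+1}.
\]

\citet{li} take $T=\widehat I(X;Y,Z)-\widehat I(X;Z)$, following \citet{ccmi}. Each term has the form
\begin{equation}\label{dv}
(\text{mean of $s$ over a joint sample})-\log(\text{mean of $e^{s}$ over a product sample}),
\end{equation}
where $s$ is the logit of a classifier for the two samples. For $S_m$ they use the estimator of \citet{mesner},
\begin{equation}\label{ksg}
S_m=\max\Big\{0,\ \psi(k)+\psi(N)-\frac1N\sum_{i=1}^N\big[\psi(a_i)+\psi(b_i)\big]\Big\}.
\end{equation}
Here $\psi$ is the digamma function and $1\le k<N$. If $\ell_i$ is the $l_\infty$ distance from the $i$th pair to its $k$th nearest neighbor, then $a_i$ and $b_i$ count the other pairs within $\ell_i$ of it in the first and in the second coordinate, respectively.

\subsection{Theoretical Results}

Theorem 4 of \citet{li} asserts that under $H_0$, for $\alpha\in(0,1)$,
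\begin{equation}\label{chain}
\Pr(\pv^*\le\alpha)\ \le\ \Pr(\pv\le\alpha)\ \le\ \alpha+E\,d_{TV}(P,\widehat P).
\end{equation}
The second inequality is an instance of Theorem 4 of \citet{berrett}. The proof below is their exchangeability argument in condensed form.

\begin{lem}\label{level}
Under $H_0$, for any statistic $T$, we have $\Pr(\pv\le\alpha\mid\mathcal G)\le\alpha+d_{TV}(P,\widehat P)$. Taking expectations gives the second inequality in (\ref{chain}).
\end{lem}

\begin{proof}
Condition on $\mathcal G$, and let $\varphi(\bm x)\in[0,1]$ be the probability that $\pv\le\alpha$ when the test is run with $\bm x$ in place of $\bm X$. If $\bm x$ is drawn from $\widehat P$, then $T_0,\ldots,T_M$ are i.i.d. At most $\alpha(M+1)$ indices $j$ satisfy $\#\{0\le m\le M:T_m\ge T_j\}\le\alpha(M+1)$, so symmetry gives $\int\varphi\,d\widehat P\le\alpha$. Under $H_0$ the conditional law of $\bm X$ is $P$, and $\int\varphi\,dP\le\int\varphi\,d\widehat P+d_{TV}(P,\widehat P)$.
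\end{proof}

The first inequality in (\ref{chain}) holds up to $o(1)$ when the unconditional estimate has a positive limit.

\begin{lem}\label{fast}
For every $M$, we have $\Pr(\pv^*\le\alpha)\le\Pr(S_1<T_0)/(1-\alpha)$. In particular, if $T_0\to0$ and $S_1\to c>0$ in probability, then $\Pr(\pv^*\le\alpha)\to0$.
\end{lem}

\begin{proof}
Apply Markov's inequality to $1-\pv^*=(M+1)^{-1}\sum_{m=1}^M\ind\{S_m<T_0\}$.
\end{proof}

\section{Two Examples}\label{examples}

\citet{li} derive the first inequality in (\ref{chain}) from the consistency of the two estimators. Consistency does not order the estimates when both limits are zero.

Let $X,Y,Z$ be independent standard normal variables. Then $H_0$ and Assumptions 1 and 2 hold, and $\widehat P=P$. By Lemma \ref{level}, $\Pr(\pv\le\alpha)\le\alpha$. In (\ref{dv}), form the product sample by permuting the $X$-values. Use the optimal logit $s=0$ for $\widehat I(X;Y,Z)$, and the logit $s=\eta x$, with $\eta>0$, for $\widehat I(X;Z)$. With $W_i=X_i-\bar X$, this gives
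\[
T_0=\log\Big(\frac1N\sum_{i=1}^Ne^{\eta W_i}\Big).
\]

\noindent\textbf{Example 1 (fixed sample size).} In (\ref{ksg}) we have $a_i,b_i\ge k$, so $S_m\le\psi(N)-\psi(k)$. On the other hand, $T_0\ge\eta W_1-\log N$ and $W_1$ is a nondegenerate normal variable. Hence
\[
q:=\Pr\{T_0>\psi(N)-\psi(k)\}>0 .
\]
On this event $\pv^*=1/(M+1)$. For $\alpha=q/2$ and $M\ge1/\alpha$, we obtain
\[
\Pr(\pv^*\le\alpha)\ge2\alpha>\Pr(\pv\le\alpha).
\]
The same conclusion holds for any classifiers, trained or not, for which $q>0$.

\medskip
\noindent\textbf{Example 2 (large samples).} Fix any $\alpha\in(0,1)$ and $M\ge1/\alpha$. Suppose, as \citet{li} do, that (\ref{ksg}) is consistent, so that $S_1=o_p(1)$. Choose $\eta=\eta_N\to0$ so slowly that $S_1=o_p(\eta^2)$. Both logits then converge to the optimal one. Since $\sum_iW_i=0$ and $|e^u-1-u-u^2/2|\le|u|^3e^{|u|}$,
\[
T_0=\log\Big(1+\frac{\eta^2}{2N}\sum_{i=1}^NW_i^2+O_p(\eta^3)\Big)=\eta^2\Big(\frac12+o_p(1)\Big).
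\]
Thus $T_0$, and likewise each $T_m$, converges to the true value $0$. Nevertheless $\Pr(\max_mS_m<T_0)\to1$, so $\Pr(\pv^*\le\alpha)\to1$, while $\Pr(\pv\le\alpha)\le\alpha$.

\medskip
The classifiers in these examples are prescribed. They show that the first inequality in (\ref{chain}) needs a hypothesis on the classifier beyond consistency. They do not assess the implementation used in the experiments of \citet{li}.

\section{Conclusion}

The total variation consistency of 1-NN sampling follows from a count of empty cells and one continuity statement. Continuity of the KL divergence at the query point gives almost sure convergence, and continuity of translations in $L^1$ gives convergence in probability for every joint density. Like (\ref{goal}), these results concern one query point, and we make no claim that the $N$-fold distance $d_{TV}(P,\widehat P)$ tends to zero. The type I error bound holds for the test that applies the same statistic to the real and the generated data. Its extension to $\pv^*$ requires further conditions, such as those of Lemma \ref{fast}.

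\end{document}
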